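\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Lie}{\mathcal L}
\newcommand{\Pol}{\mathcal P}
\newcommand{\hK}{\widehat{\mathcal K}}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\hU}{\widehat U}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Auxiliary functions from one trajectory: A sharp dictionary threshold for data-driven bounds on time averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

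\begin{document}
\maketitle

\begin{abstract}
Bramburger and Fantuzzi proposed to bound time averages of an unknown dynamical system by optimizing an auxiliary polynomial of degree $\alpha$, whose Lie derivative is fitted to data by a polynomial of degree $\beta$. We study when this gives the correct answer. For deterministic and stochastic systems observed along one finite trajectory, we bound explicitly the gap between the data-driven and model-based values. For analytic maps whose trajectory explores the state space, convergence follows once $\beta/\alpha$ exceeds the Lipschitz constant of the map in angular coordinates. This threshold is sharp for every analytic expanding map, and every analytic Anosov diffeomorphism with a smooth invariant density, on a torus of any dimension. Below it, the method returns false bounds however long the trajectory is. The proof of sharpness rests on a rigidity theorem for almost invariant measures with a zero-entropy limit. For the sine map of the interval, the threshold is $\pi/\sqrt2$.
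\end{abstract}

\section{Introduction}

The largest long-time average of an observable over all trajectories of a dynamical system can be found without computing any trajectory. It suffices to optimize an \emph{auxiliary function} subject to a pointwise inequality on its Lie derivative \cite{TGD}. For known polynomial dynamics, this can be done by semidefinite programming \cite{FGHC,KHM}.

Bramburger and Fantuzzi \cite{BF} removed the need for a model by estimating the Lie derivative with extended dynamic mode decomposition (EDMD) \cite{WKR}. Their method uses two dictionaries: one of degree $\alpha$ for the auxiliary function, and one of degree $\beta\ge\alpha$ for its Lie derivative. In their experiments, one trajectory gave accurate information about invariant measures that it did not sample, but some dictionary choices gave invalid bounds. They left open the problem of quantifying the gap between data-driven and model-based predictions. Their later paper \cite{BF2} proves convergence of the dual problem for polynomial maps $f$, provided that $\beta\ge\alpha\deg f$ and the infinite-data limit is taken first.

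Much is now known about the accuracy of EDMD itself. There are asymptotic results \cite{KM}, finite-data bounds \cite{NPPSW,FMBB}, uniform bounds for kernel dictionaries \cite{KPSSW}, and spectral convergence results for expanding maps \cite{W25}. These do not settle the problem, because the optimizer can multiply any error by choosing a large auxiliary function. In Section~\ref{ss:iid}, the error in the Lie derivative is uniformly and exponentially small, yet the computed upper bound is $-\infty$.

Our first contribution is to show that data from a \emph{single trajectory} prevent this amplification. The normal equations of EDMD then contain a discrete energy identity, which bounds every competitive auxiliary function. This yields an explicit finite-data estimate of the gap, with no assumption of mixing or determinism.

Our second contribution is to find how large the second dictionary must be. Consider an analytic expanding map of a torus, or an analytic Anosov diffeomorphism with a smooth invariant density. Let $\Lambda$ be its Lipschitz constant, and sample a typical trajectory whose length is at least a fixed power of $\beta$. As $\alpha\to\infty$, three things can happen.
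\begin{enumerate}
\item If $\lim\beta/\alpha>\Lambda$, the method converges to the largest time average for every observable.
\item If $\lim\beta/\alpha<\Lambda$, then for some polynomial observable it stays below that average by a fixed amount. For ratios close to $1$, this happens for an open dense set of observables.
\item If $\beta=\alpha$, as in classical EDMD, then for polynomial observables it merely reproduces the empirical average of the data.
\end{enumerate}
The second statement is the hardest to prove. In that regime the Lie derivative of each fixed polynomial is still recovered accurately, so no fixed test function detects the failure. We instead follow, scale by scale, the information carried by the feasible measures of the dual problem. The argument adapts an idea from the entropic $c$-theorem of Casini and Huerta \cite{CH}, with hyperbolic dynamics in the role of Lorentz boosts. Its conclusion resembles Anantharaman's entropy bound for limits of eigenfunctions \cite{An}.

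Section~\ref{s:setup} describes the method, and Section~\ref{s:gap} proves the error bounds. Section~\ref{s:rigid} proves the rigidity theorem, from which Section~\ref{s:threshold} derives the threshold. Section~\ref{s:ex} treats three examples, one of which confirms a conjecture from \cite{BF}. Section~\ref{s:end} lists what remains open.

\section{Bounds on time averages}\label{s:setup}

\subsection{A class of dynamical systems}

The state space $S$ is either the box $[-1,1]^d$ or the torus $\T^d=(\R/2\pi\mathbb Z)^d$. We write $\Pol_\alpha$ for the polynomials of total degree at most $\alpha$. On the torus, these are the trigonometric polynomials with frequencies $|k|_1\le\alpha$. For a function $F$, we write $\|F\|_A=\max_A|F|$, $\osc_AF=\max_AF-\min_AF$ and $\nu(F)=\int F\,d\nu$.

Let $X_t$ be a Markov chain on $S$ whose Koopman operator $\K V(x)=\E[V(X_1)\mid X_0=x]$ preserves continuity. Continuous deterministic maps are included. The Lie derivative is $\Lie V=\K V-V$. Let $A\subseteq S$ be a nonempty compact set that the chain never leaves, such as an attractor or $S$ itself. Fix a continuous observable $g$ and put $G=\osc_Sg$. Its largest expected time average on $A$ is
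\[
g^*(A)=\max\{\nu(g):\ \nu\text{ is an invariant probability measure on }A\}.
\]

\subsection{Model-based bounds}

The best bound given by auxiliary functions of degree $\alpha$ is
\[
U_\alpha(A)=\inf_{V\in\Pol_\alpha}\max_A\,(g+\Lie V).
\]
We omit $A$ from the notation when $A=S$. By the minimax theorem, $U_\alpha(A)$ is the maximum of $\nu(g)$ over probability measures on $A$ with $\nu(\Lie V)=0$ for all $V\in\Pol_\alpha$. Weak limits of such measures as $\alpha\to\infty$ are invariant, since polynomials are dense. This gives the known fact \cite{TGD,KHM} that
\begin{equation}\label{e:exact}
U_\alpha(A)\downarrow g^*(A).
\end{equation}

\subsection{Data-driven bounds}

Let $(x_i,y_i)$, $0\le i<n$, be data snapshots. Fix $\beta\ge\alpha\ge1$ and put $m=\dim\Pol_\beta$. For $V\in\Pol_\alpha$, let $\hK V$ minimize $\sum_i|p(x_i)-V(y_i)|^2$ over $p\in\Pol_\beta$. If the minimizer is not unique, select one linearly in $V$, for instance by pseudoinversion. The method of \cite{BF} computes
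\[
\hU=\inf_{V\in\Pol_\alpha}\max_S\,(g+\hL V),\qquad \hL V=\hK V-V.
\]
Call a probability measure $\nu$ on $S$ \emph{feasible} if $\nu(\hL V)=0$ for all $V\in\Pol_\alpha$. With $\max\emptyset=-\infty$, the minimax theorem gives
\begin{equation}\label{e:dual}
\hU=\max\{\nu(g):\ \nu\text{ is feasible}\}.
\end{equation}

\begin{remark}\label{r:sos}
In practice $g$ is a polynomial, and the inequality $U-g-\hL V\ge0$ is imposed by a sum-of-squares certificate. The resulting value is at least $\hU$, so all our lower bounds apply to it. It equals $\hU$ when $d=1$. In general it decreases to $\hU$ as the degree of the certificate grows \cite{Pu}.
\end{remark}

\section{Error bounds for trajectory data}\label{s:gap}

This section has two main results.
\begin{enumerate}
\item Theorem~\ref{t:gap} compares $\hU$ with $U_\alpha$ for finite $n$, $\alpha$ and $\beta$.
\item Theorem~\ref{t:conv} gives convergence for analytic dynamics as these parameters grow together.
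\end{enumerate}

\subsection{Assumptions on the data}

A block $J\subseteq\{0,\dots,n-1\}$ of consecutive indices is a \emph{sweep} if
\[
\|p\|_A\le2\max_{i\in J}|p(x_i)|\qquad\text{for all }p\in\Pol_\beta .
\]
If $N$ is the largest number of disjoint sweeps, we call $T=n/N$ the \emph{sweep time}. Define the \emph{angular distance} as $|\theta-\theta'|_\infty$, where $\theta$ is the coordinate on the torus and $\theta_j=\arccos x_j$ on the box. When $A=S$, Bernstein's inequality shows that a block is a sweep if its points are $1/(2\beta)$-dense in this distance. An upper bound on $T$ can then be read from the data.

\begin{assumption}\label{a:traj}
The data come from one trajectory in $A$, so that $x_i=X_i$ and $y_i=x_{i+1}$. Moreover, $n\ge8T^2$.
\end{assumption}

Each sweep contains an index at which $p(x_i)^2\ge\|p\|_A^2/4$, so
\begin{equation}\label{e:norming}
\|p\|_A^2\le\frac{4T}{n}\sum_{i<n}p(x_i)^2\qquad(p\in\Pol_\beta).
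\end{equation}
In particular, least-squares fits are uniquely determined on $A$, and $\hL1=0$ there.

\subsection{The size of auxiliary functions}

The next estimate uses no property of the dynamics.

\begin{lemma}\label{l:energy}
Under Assumption~\ref{a:traj}, suppose that $V\in\Pol_\alpha$ and $b\ge0$ satisfy $\hL V(x_i)\le b$ for all $i<n$. Then $\osc_AV\le16\,b\,T^2$.
\end{lemma}

\begin{proof}
Put $v=\frac12\osc_AV$ and $w_i=V(x_{i+1})-V(x_i)$. On a sweep, apply the defining inequality to $V$ minus the midpoint of its range on that sweep. This shows that $V$ oscillates by at least $v$ there. Hence $\sum|w_i|\ge Nv$, and so $n^{-1}\sum w_i^2\ge v^2/T^2$.

The polynomial $p=\max_AV-V$ lies in $\Pol_\beta$ and takes values in $[0,2v]$ on $A$. The normal equations give
\[
\frac1n\sum p(x_i)w_i=\frac1n\sum p(x_i)\hL V(x_i)\le2vb .
\]
Since $w_i=p(x_i)-p(x_{i+1})$, we also have
\[
\sum p(x_i)w_i=\tfrac12\sum w_i^2+\tfrac12\big(p(x_0)^2-p(x_n)^2\big).
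\]
Therefore $v^2/(2T^2)\le2vb+2v^2/n$. As $n\ge8T^2$, this gives $v\le8bT^2$.
\end{proof}

\subsection{Comparison with the model-based bound}

Define the approximation defect of the two dictionaries by
\[
\delta(A)=\sup_{V\in\Pol_\alpha,\ \|V\|_A\le1}\ \min_{q\in\Pol_\beta}\|\K V-q\|_A .
\]

\begin{theorem}\label{t:gap}
Let $t>0$ and
\[
\varepsilon=3\sqrt T\,\delta(A)+24\,T\sqrt{(m+t)/n}.
\]
Outside an event of probability at most $e^{-t}$, Assumption~\ref{a:traj} implies
\[
\hU\ \ge\ U_\alpha(A)-8GT^2\varepsilon\ \ge\ g^*(A)-8GT^2\varepsilon .
\]
If $A=S$, it also implies
\[
|\hU-U_\alpha|\le16\,GT^2\varepsilon .
\]
For deterministic dynamics, there is no exceptional event and the second term of $\varepsilon$ may be dropped.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{e:unif}
\|\hL V-\Lie V\|_A\le\tfrac12\varepsilon\osc_AV\qquad(V\in\Pol_\alpha).
\end{equation}
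After subtracting a constant and scaling, it suffices to bound the left side by $\varepsilon$ when $\|V\|_A\le1$. Choose $q\in\Pol_\beta$ with $\|\K V-q\|_A\le\delta(A)$, and put $\zeta_i(V)=V(x_{i+1})-\K V(x_i)$. On $A$ we have $\hK V=q+p_1+p_2$, where $p_1$ fits the values $(\K V-q)(x_i)$ and $p_2$ fits the values $\zeta_i(V)$. As in \cite{CL}, inequality \eqref{e:norming} gives $\|p_1\|_A\le2\sqrt T\delta(A)$. Since $\sum p_2(x_i)^2=\sum p_2(x_i)\zeta_i(V)$, it also gives $\|p_2\|_A\le4TZ$, where
\[
Z=\sup\Big\{\frac1n\sum p(x_i)\zeta_i(W):\ p\in\Pol_\beta,\ W\in\Pol_\alpha,\ \|p\|_A\le1,\ \|W\|_A\le1\Big\}.
\]
For deterministic dynamics, $Z=0$. In general, each of the two unit balls has a $\frac14$-net of size at most $9^m$, and $Z$ is at most twice the maximum over these nets. For fixed $p$ and $W$, the summands are martingale differences with conditional range at most $2$. The Azuma--Hoeffding inequality gives $\mathbb P(Z>2u)\le9^{2m}e^{-nu^2/2}$. Taking $u=3\sqrt{(m+t)/n}$ proves \eqref{e:unif}.

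The choice $V=0$ gives the value $\max_Sg$. The infimum defining $\hU$ can thus be restricted to those $V$ with $\hL V\le G$ on $S$. For these, Lemma~\ref{l:energy} and \eqref{e:unif} give $\|\hL V-\Lie V\|_A\le8GT^2\varepsilon$. This proves the lower bound.

Now let $A=S$. If $16T^2\varepsilon\ge1$, the upper bound follows from $\hU\le\max g$ and $U_\alpha\ge\min g$. Otherwise, restrict the infimum defining $U_\alpha$ to those $V$ with $\Lie V\le G$, and put $v=\frac12\osc_SV$. Then $\hL V\le G+\varepsilon v$, so Lemma~\ref{l:energy} gives $v\le8T^2(G+\varepsilon v)$. Hence $v\le16GT^2$, and \eqref{e:unif} completes the proof.
\end{proof}

The same lemma shows that with equal dictionaries the method adds nothing to empirical averaging.

\begin{corollary}\label{c:square}
Under Assumption~\ref{a:traj} with $A=S$, $\beta=\alpha$ and $g\in\Pol_\alpha$,
\[
\Big|\hU-\frac1n\sum_{i<n}g(x_i)\Big|\le\frac{16\,GT^2}{n}.
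\]
\end{corollary}

\begin{proof}
By the normal equations, the empirical mean of $\hL V$ is $(V(x_n)-V(x_0))/n$. If $\hL V\le G$, Lemma~\ref{l:energy} bounds its modulus by $16GT^2/n$. This gives the lower bound on $\hU$.

If $\hL V$ does not change sign, the lemma with $b=0$, applied to $V$ or $-V$, shows that $V$ is constant. The map $(u,V)\mapsto u-\hL V$ from $\R\times(\Pol_\alpha/\R)$ to $\Pol_\alpha$ is therefore injective, hence onto. So $g+\hL V=u$ for some $V$ and some constant $u$. We cannot have $\hL V>0$ everywhere, so $u\le\max g$ and $\hL V\le G$. Now use $\hU\le u$ and average over the data.
\end{proof}

\subsection{The infinite-dictionary limit}

\begin{assumption}\label{a:analytic}
The chain is $X_{t+1}=f_{\omega_t}(X_t)$ with independent, identically distributed $\omega_t$. The maps $f_\omega:S\to S$ extend holomorphically to a fixed complex neighbourhood of $S$, with uniformly bounded derivatives. We write $\Lambda$ for the supremum of their Lipschitz constants in the angular distance.
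\end{assumption}

For one map of the torus, $\Lambda=\max_x\|Df(x)\|$, where $\|\cdot\|$ is the operator norm induced by $|\cdot|_\infty$. The next lemma is a contour-shifting estimate of the kind used in \cite{W19} for one-dimensional expanding maps.

\begin{lemma}\label{l:defect}
Under Assumption~\ref{a:analytic}, for each $\lambda>\Lambda$ there are $C,\eta>0$ such that $\delta(S)\le C\beta^de^{-\eta(\beta-\lambda\alpha)}$.
\end{lemma}

\begin{proof}
On the torus, let $S_\eta=\{\theta:|\operatorname{Im}\theta|_\infty\le\eta\}$. On the box, let $S_\eta$ be the image of this set under the coordinatewise cosine. Bernstein's growth estimate gives $|V|\le e^{\alpha\eta}\|V\|_S$ on $S_\eta$ for $V\in\Pol_\alpha$. It is enough to prove that $f_\omega(S_\eta)\subseteq S_{\lambda\eta}$ for some small $\eta$. Indeed, the Fourier coefficients of $\K V$ in $\theta$ are then at most $e^{\lambda\alpha\eta-\eta|k|_1}\|V\|_S$, and we truncate at $|k|_1\le\beta$.

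On the torus, the inclusion follows from Taylor's formula. On the box, let $F(t)$ be a component of $f_\omega(\cos(\theta+te))$, with $\theta,e$ real and $|e|_\infty\le1$. These functions form a normal family near $t=0$, and $\arccos F$ is $\Lambda$-Lipschitz for real $t$. Put $w=1-F(0)^2$, so that $F'(0)^2\le\Lambda^2w$. Taylor expansion gives, with uniform constants $c,C>0$,
\[
\frac{(\operatorname{Re}F(i\eta))^2}{\cosh^2\lambda\eta}+\frac{(\operatorname{Im}F(i\eta))^2}{\sinh^2\lambda\eta}
\le1-cw-\eta^2\big[F(0)F''(0)+\lambda^2F(0)^2\big]+C\eta^4 .
\]
A function in the closure of the family with $w=0$ satisfies $|F(t)|\ge\cos\Lambda t$ near $0$, so its bracket is at least $\lambda^2-\Lambda^2$. By compactness, the bracket is uniformly positive when $w$ is below some $w_0>0$. When $w\ge w_0$, the term $-cw$ dominates. For small $\eta$ the left side is thus at most $1$, which is the required inclusion.
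\end{proof}

\begin{theorem}\label{t:conv}
Under Assumption~\ref{a:analytic}, let $\alpha\to\infty$ with $\beta$ and $n$ depending on $\alpha$. Consider the event that Assumption~\ref{a:traj} eventually holds, that $\log T=o(\beta)$ and, if the dynamics are stochastic, that $T^6\beta^d=o(n)$. Almost surely on this event, the following hold.
\begin{enumerate}
\item[a)] If $A=S$ and $\liminf\beta/\alpha>\Lambda$, then $\hU\to g^*$ for every continuous $g$. For deterministic dynamics, $|\hU-U_\alpha|=O(e^{-c\beta})$ for some $c>0$.
\item[b)] If $A\subseteq[-1,1]^d$ is not pluripolar in $\mathbb C^d$, there is a finite $\Lambda_A$ such that $\liminf\beta/\alpha>\Lambda_A$ implies $\liminf\hU\ge g^*(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case a), Lemma~\ref{l:defect} gives $\delta(S)=O(e^{-c\beta})$. In case b), the Siciak extremal function of $A$ is locally bounded \cite{Kl}, so $\|V\|_S\le C_A^\alpha\|V\|_A$ on $\Pol_\alpha$. Hence $\delta(A)\le C_A^\alpha\delta(S)$, which is $O(e^{-c\beta})$ if we take $\Lambda_A=\lambda+\eta^{-1}\log C_A$. Now apply Theorem~\ref{t:gap} with $t=m$, the Borel--Cantelli lemma, and \eqref{e:exact}.
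\end{proof}

\section{Almost invariant measures of hyperbolic maps}\label{s:rigid}

In this section and the next, $f$ is a $C^\infty$ expanding map or Anosov diffeomorphism of $\T^d$. There is a H\"older continuous invariant splitting, with projections $\pi_+$ and $\pi_-$, and an integer $r$ such that
\[
|Df^r\pi_+v|\ge2|\pi_+v|,\qquad|Df^r\pi_-v|\le\tfrac12|\pi_-v| .
\]
For expanding maps, $\pi_-=0$. We will use the fact that if an invariant measure has zero entropy, then $f$ is injective on a Borel set of full measure \cite[Chapter~4]{Wa}.

\subsection{Information at a given scale}

Let $Q$ be a H\"older continuous field of positive definite quadratic forms on $\T^d$, and let $s$ be large. Let $X$ have law $\nu$, let $Z$ be an independent standard Gaussian vector, and define
\[
Y=X+(sQ(X))^{-1/2}Z\pmod{2\pi},\qquad I(\nu;sQ)=I(X;Y).
\]
Here $I(X;Y)$ is the mutual information. We write $h$ for differential entropy and $H$ for discrete entropy. Constants $C,c>0$ may change from line to line. They depend on $f$ and $Q$, but not on $\nu$ or $s$.

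We will use the following \emph{continuity principle}. Suppose that the conditional law of $Y$ given $X=x$ is changed by $O(s^{-c})$ in total variation, uniformly in $x$, and that its density remains $O(s^{d/2})$. Then $I(X;Y)$ changes by $O(s^{-c'})$ for some $c'>0$. This follows from $I(X;Y)=h(Y)-h(Y|X)$ and the inequality
\[
|u\log u-v\log v|\le(1+\log R)|u-v|+|u-v|^{1/2}\qquad(0\le u,v\le R,\ R\ge1).
\]

Write $f^*Q=Df^\top(Q\circ f)Df$ for the pullback of $Q$.

\begin{lemma}\label{l:change}
Let $Y$ be defined with the field $sf^*Q$. Then
\[
I(\nu;sf^*Q)=I(f_*\nu;sQ)+R+O(s^{-c}),\qquad0\le R\le H(Y\mid f(Y)).
\]
\end{lemma}

\begin{proof}
The chain rule gives $I(X;Y)=I(X;f(Y))+R$ with $R$ in the stated range. Given $X=x$, write $Y=x+s^{-1/2}u$. The map $u\mapsto\sqrt s\,(f(Y)-f(x))$ equals $Df(x)u+O(s^{-1/2}|u|^2)$, and its derivative is $Df(x)+O(s^{-1/2}|u|)$. On the region $|u|\le s^{1/10}$, the density that it induces is therefore $1+O(s^{-1/5})$ times the Gaussian density with covariance $Q(f(x))^{-1}$. The remaining values of $u$ have probability $O(s^{-1})$. By the continuity principle, $I(X;f(Y))=I(f_*\nu;sQ)+O(s^{-c})$.
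\end{proof}

The next lemma is a higher-order relative of the Wasserstein continuity of entropy \cite{PW}. What matters later is that the exponent $3/2$ exceeds $1$.

\begin{lemma}\label{l:stable}
Suppose that $|\nu(F)-\nu'(F)|\le C\alpha^{-4}\|F\|_{C^4}$ for all smooth $F$. Then, for $s\le\alpha^2$,
\[
|I(\nu;sQ)-I(\nu';sQ)|\le C\,e(s),\qquad e(s):=s^{-c}+(s/\alpha^2)^{3/2}.
\]
\end{lemma}

\begin{proof}
By the continuity principle, we may mollify $Q$ at scale $s^{-1/2}$, so that its derivatives of order $j$ are $O(s^{j/2})$. The conditional density $\gamma(x,y)$ of $Y$ then satisfies
\begin{equation}\label{e:kernel}
\int|\partial_x^j\gamma(x,y)|\,\big(1+\sqrt s\dist(x,y)\big)\,dy\le Cs^{j/2}\qquad(j\le4).
\end{equation}
Let $q$ be the density of $Y$ when $X\sim\nu'$. Let $\rho(y)$ be the probability density proportional to $\int e^{-\sqrt s\dist(x,y)}d\nu'(x)$. Then $q\le C\rho$, and $\log\rho$ is $\sqrt s$-Lipschitz. For $0<t\le\frac12$, the density $q_t=(1-t)q+t\rho$ lies between $t\rho$ and $C\rho$. Hence
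\begin{equation}\label{e:logq}
|\log q_t(y)-\log q_t(y')|\le\sqrt s\dist(y,y')+\log(C/t).
\end{equation}
Define
\[
F(x)=\tfrac12\log\det Q(x)-\int\gamma(x,y)\log q_t(y)\,dy .
\]
Since $\int\partial_x^j\gamma\,dy=0$ for $j\ge1$, estimates \eqref{e:kernel} and \eqref{e:logq} give $\|F\|_{C^4}\le Cs^2\log(C/t)$.

We have $h(Y|X=x)=-\frac12\log\det Q(x)-b_s+O(s^{-c})$ for a constant $b_s$. Gibbs' inequality thus gives
\[
I(\nu;sQ)\le\nu(F)+b_s+O(s^{-c}).
\]
On the other hand, $q_t\ge(1-t)q$ gives
\[
\nu'(F)+b_s\le I(\nu';sQ)+2t+O(s^{-c}).
\]
So $I(\nu;sQ)-I(\nu';sQ)\le2t+C(s/\alpha^2)^2\log(C/t)+O(s^{-c})$. Take $t=\frac12(s/\alpha^2)^2$, and then exchange $\nu$ and $\nu'$.
\end{proof}

\subsection{Reduction to constant covariance}

Partition $\T^d$ into congruent cubes $B$ of side comparable to $s^{-1/4}$, with centres $x_B$. By averaging over translations, we can choose the partition so that the points within $s^{-3/8}$ of the faces have $\nu$-mass $O(s^{-1/8})$. This choice does not depend on $Q$. View each cube as a subset of $\R^d$. For a constant form $P\ge0$, let $J_B(P)$ be the mutual information between $X$ and $P^{1/2}X+Z$ in $\R^d$, conditionally on $X\in B$.

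\begin{lemma}\label{l:local}
With this partition,
\[
I(\nu;sQ)=\sum_B\nu(B)\big[J_B(sQ(x_B))-\log\nu(B)\big]+O(s^{-c}).
\]
\end{lemma}

\begin{proof}
Let $B$ be the cube containing $X$, let $\widetilde Y=X+(sQ(x_B))^{-1/2}Z\in\R^d$, and let $Y^\circ$ be the image of $\widetilde Y$ in the torus. The sum in the statement is $I(X;B,\widetilde Y)$. By the continuity principle, $I(\nu;sQ)=I(X;Y^\circ)+O(s^{-c})$. The difference $I(X;B,\widetilde Y)-I(X;Y^\circ)$ lies between $0$ and $H(B,\widetilde Y\mid Y^\circ)$.

With probability $1-O(s^{-1/8})$ we have $\widetilde Y\in B$, so Fano's inequality gives $H(B\mid Y^\circ)=O(s^{-1/8}\log s)$. Given $B$ and $Y^\circ$, the vector $\widetilde Y$ is determined by the integer vector nearest to $(\widetilde Y-x_B)/2\pi$. By the Gaussian tail bound, that vector has exponentially small entropy.
\end{proof}

We need two standard properties of Gaussian channels. Let $P,E\ge0$ be constant forms.
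\begin{enumerate}
\item[(G1)] The increment $J_B(P+E)-J_B(P)$ is nonnegative and nonincreasing in $P$.
\item[(G2)] The increment is at least $\frac12\E|E^{1/2}(X-\widehat X)|^2$, where $\widehat X$ is the conditional mean of $X$ given the observation with form $P+E$.
\end{enumerate}
Indeed, independent observations $Y_P$ and $Y_E$ are together equivalent to one observation with form $P+E$. The increment is therefore $h(Y_E|Y_P)-h(Z)$, which gives (G1). By the formula of Guo, Shamai and Verd\'u \cite{GSV}, it also equals
\[
\frac12\int_0^1\E\big|E^{1/2}(X-\E[X|Y_{P+tE}])\big|^2dt .
\]
The integrand is nonincreasing in $t$, which gives (G2).

\subsection{The zero-entropy limit}

The following theorem says that the measures in question look atomic at scale $1/\alpha$. On most of their mass, a wave of frequency $\alpha$ can be cancelled by a much slower one.

\begin{theorem}\label{t:rigid}
Let $\nu_\alpha$ be probability measures on $\T^d$ such that
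\begin{equation}\label{e:almost}
|\nu_\alpha(F\circ f)-\nu_\alpha(F)|\le C\alpha^{-4}\|F\|_{C^4}\qquad\text{for all smooth }F.
\end{equation}
Suppose that, as $\alpha\to\infty$, they converge weakly to an invariant measure $\nu$ of zero entropy. Let $\eta>0$ and $k_\alpha\in\mathbb Z^d$ with $|k_\alpha|_1\le\alpha$. Then there are complex trigonometric polynomials $a_\alpha$ of degree at most $\eta\alpha$, with $|a_\alpha|\le1$, such that
\[
\limsup_{\alpha\to\infty}\ \nu_\alpha\big(|a_\alpha e^{ik_\alpha\cdot x}-1|\big)\le\eta .
\]
\end{theorem}

\begin{proof}
Define $Q_\pm(v)=\sum_{j=0}^{r-1}|Df^j\pi_\pm v|^2$ and $Q_\pm'=f^*Q_\pm$. The differences telescope, so
\begin{equation}\label{e:forms}
(Q_+'-Q_+)(v)\ge\tfrac12|\pi_+v|^2,\qquad(Q_--Q_-')(v)\ge\tfrac12|\pi_-v|^2 .
\end{equation}
Write $I(\cdot)=I(\nu_\alpha;\cdot)$ and set
\begin{align*}
D_+(a,b)&=I(aQ_+'+bQ_-)-I(aQ_++bQ_-),\\
D_-(a,b)&=I(aQ_+'+bQ_-)-I(aQ_+'+bQ_-').
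\end{align*}
These measure the information gained by refining the unstable and the stable directions, respectively. We only use $a,b\in\{s,2s\}$, so each argument of $I$ is $s$ times one of finitely many positive definite fields. Lemmas~\ref{l:change} and~\ref{l:stable} give
\begin{equation}\label{e:balance}
D_+(a,b)-D_-(a,b)=R+O(e(s)),
\end{equation}
where $R$ is as in Lemma~\ref{l:change}. For a diffeomorphism, $R=0$.

Fix $M\ge2$, and let $s_\alpha$ be the power of $2$ in $(\alpha^2/(2M^2),\alpha^2/M^2]$. We claim that, with $C$ independent of $M$,
\begin{equation}\label{e:claim}
\limsup_{\alpha\to\infty}D_\pm(s_\alpha,s_\alpha)\le CM^{-3}.
\end{equation}

\emph{Step 1: the claim for expanding maps.} Here $D_-=0$, so by \eqref{e:balance} it suffices to show that $H(Y\mid f(Y))\to0$. There are compact sets of $\nu$-measure arbitrarily close to $1$ on which $f$ is injective. A local diffeomorphism that is injective on a compact set is injective on a neighbourhood of that set. The law of $Y$ tends to $\nu$, so $Y$ can be recovered from $f(Y)$ with probability tending to $1$. Since $f$ has finite degree, Fano's inequality proves the claim.

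\emph{Step 2: the claim for Anosov maps.} By Lemma~\ref{l:local} and (G1), $D_+$ is nonincreasing in $b$ and $D_-$ is nonincreasing in $a$, up to $O(s^{-c})$. Together with \eqref{e:balance}, this gives the chain
\[
D_+(2s,2s)\ \le\ D_+(2s,s)\ =\ D_-(2s,s)\ \le\ D_-(s,s)\ =\ D_+(s,s),
\]
in which each relation holds up to $O(e(s))$. The errors sum geometrically over dyadic scales. For any fixed large power $s_0$ of $2$, we obtain
\begin{equation}\label{e:mono}
D_+(s_\alpha,s_\alpha)\le D_+(s_0,s_0)+C(s_0^{-c}+M^{-3}).
\end{equation}
At the fixed scale $s_0$, the conditional density of $Y$ is positive and jointly continuous. So $D_+(s_0,s_0)$ converges to the corresponding quantity $D^\nu(s_0)$ for $\nu$. It remains to show that $\liminf_iD^\nu(2^i)\le0$.

Take a finite partition of small diameter, and join its iterates over the times $|j|\le C\log s$. By hyperbolicity, the resulting cells have diameter at most $s^{-1/2}$. Their entropy is $o(\log s)$ because $\nu$ has zero entropy. Conditionally on a cell, the mutual information at scale $s$ is bounded. Hence $I(\nu;s\,\mathrm{Id})=o(\log s)$. By Lemma~\ref{l:local} and (G1), there is a fixed integer $j$ such that
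\[
D^\nu(s)\le I(\nu;2^js\,\mathrm{Id})-I(\nu;2^{-j}s\,\mathrm{Id})+O(s^{-c}).
\]
Summed over $s=2^i$ with $i\le N$, the right side telescopes to $o(N)$. Thus $\liminf_iD^\nu(2^i)\le0$. Now \eqref{e:mono} and \eqref{e:balance} give \eqref{e:claim}.

\emph{Step 3: recovering $X$ from a coarse observation.} Put $s=s_\alpha$. Define $B$, $\widetilde Y$ and $Y^\circ$ as in Lemma~\ref{l:local}, with the field $Q_+'+Q_-$ and $X\sim\nu_\alpha$. Let $\widehat X=\widehat X_B(\widetilde Y)$ be the conditional mean of $X$ given $B$ and $\widetilde Y$. Both $D_+$ and $D_-$ are increments ending at the field $s(Q_+'+Q_-)$. So (G2) and \eqref{e:forms} give
\[
D_+(s,s)+D_-(s,s)\ge\frac s8\,\E|X-\widehat X|^2-O(s^{-c}).
\]
By \eqref{e:claim}, it follows that $\limsup\alpha^2\,\E|X-\widehat X|^2\le C/M$.

\emph{Step 4: constructing $a_\alpha$.} For $y\in B$, put $u(y)=\exp(-ik_\alpha\cdot\widehat X_B(y))$. Since $\widetilde Y\in B$ with probability tending to $1$,
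\[
\E\big|u(Y^\circ)e^{ik_\alpha\cdot X}-1\big|\le\alpha\,\E|X-\widehat X|+o(1)\le CM^{-1/2}+o(1).
\]
Let $\bar u(x)$ be the average of $u$ over the ball of radius $s^{-1/2}$ about $x$. The uniform density on this ball is at most $C$ times the density of $Y^\circ$ given $X=x$. Therefore
\[
\nu_\alpha\big(|\bar ue^{ik_\alpha\cdot x}-1|\big)\le CM^{-1/2}+o(1).
\]
Moreover, $|\bar u|\le1$ and $\bar u$ is $C\alpha/M$-Lipschitz. Let $a_\alpha$ be its convolution with a nonnegative Jackson kernel of total degree at most $\eta\alpha$. Then $|a_\alpha|\le1$ and $|a_\alpha-\bar u|\le C/(\eta M)$. Taking $M$ large proves the theorem.
\end{proof}

\begin{remark}
The order $4$ in \eqref{e:almost} cannot be replaced by $2$. Gaussians of width $1/\alpha$ centred at a fixed point satisfy the second-order estimate but violate the conclusion.
\end{remark}

\section{The dictionary threshold}\label{s:threshold}

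When $\beta$ is too small, EDMD maps certain wave packets almost to zero. Feasible measures must then annihilate these packets, which Theorem~\ref{t:rigid} forbids near measures of zero entropy. We now make this precise. The notation $O(\alpha^{-\infty})$ means smaller than every power of $1/\alpha$, in the uniform norm when applied to functions.

\subsection{Measures missed by the method}

\begin{assumption}\label{a:equi}
We have $\alpha\to\infty$, $\beta\ge\alpha$ and $\beta/\alpha\to\kappa<\infty$. The snapshots satisfy $y_i=f(x_i)$. There is a fixed probability measure $\mu$ with a smooth positive density such that the empirical measure $\mu_n$ of the $x_i$ satisfies
\[
|\mu_n(F)-\mu(F)|\le\alpha^{-2d-2}\|F\|_{C^{d+1}}\qquad\text{for all smooth }F.
\]
\end{assumption}

Here the snapshots need not form a trajectory, and $\mu$ need not be invariant.

\begin{lemma}\label{l:phase}
Let $\beta/\alpha\to\kappa\in[1,\infty)$, let $\chi$ be smooth, and let $\Xi\subset\R^d$ be compact. Let $W$ be a trigonometric polynomial with $|W|\le1$ and frequencies in $\alpha\Xi$, and put $F=\chi\,(W\circ f)$.
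\begin{enumerate}
\item[a)] If $|Df(x)^\top\xi|_1<\kappa$ on $\supp\chi\times\Xi$, then $F$ is within $O(\alpha^{-\infty})$ of $\Pol_\beta$.
\item[b)] If $|Df(x)^\top\xi|_1>\kappa$ there, the Fourier coefficients of $F$ with $|k|_1\le\beta$ are $O(\alpha^{-\infty})$.
\end{enumerate}
The same holds with the identity map in place of $f$.
\end{lemma}

\begin{proof}
The polynomial $W$ has $O(\alpha^d)$ coefficients, each of modulus at most $1$. Let $l\in\alpha\Xi$ be one of its frequencies, and take $|k|_1>\beta$ in case a) and $|k|_1\le\beta$ in case b). On $\supp\chi$, the gradient of $l\cdot f(x)-k\cdot x$ has size at least $c(\alpha+|k|_1)$, and its higher derivatives are $O(\alpha)$. Repeated integration by parts shows that $\int\chi\,e^{il\cdot f-ik\cdot x}dx=O((\alpha+|k|_1)^{-N})$ for every $N$.
\end{proof}

\begin{theorem}\label{t:missed}
Under Assumption~\ref{a:equi}, every weak limit $\nu$ of feasible measures is invariant. If $\nu$ has zero entropy, then $\|Df\|\le\kappa$ on $\supp\nu$.

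Consequently, suppose that every invariant measure maximizing $\nu(g)$ has zero entropy and gives positive mass to $\{\|Df\|>\kappa\}$. Then $\limsup\hU<g^*$.
\end{theorem}

\begin{proof}
The second assertion follows from the first by \eqref{e:dual} and weak compactness. So let feasible measures $\nu_\alpha$ converge to $\nu$ along a subsequence. By linearity, we may use complex polynomials.

\emph{Step 1: the least-squares projection.} Let $\Pi$ be the $L^2(\mu_n)$-projection onto $\Pol_\beta$, so that $\hK V=\Pi(V\circ f)$. In the Fourier basis, the Gram matrices of $\mu_n$ and $\mu$ have size $O(\alpha^d)$ and differ entrywise by $O(\alpha^{-d-1})$. The latter matrix is uniformly positive definite, hence so is the former. Therefore
\begin{equation}\label{e:proj}
\|\Pi F\|_\infty\le C\alpha^d\max_{|k|_1\le\beta}|\mu_n(Fe^{-ik\cdot x})| .
\end{equation}
In case a) of Lemma~\ref{l:phase}, it follows that $\Pi F=F+O(\alpha^{-\infty})$. In case b), absorb the density of $\mu$ into $\chi$ to see that $\mu(Fe^{-ik\cdot x})=O(\alpha^{-\infty})$. Bernstein's inequality gives $\|Fe^{-ik\cdot x}\|_{C^{d+1}}\le C\alpha^{d+1}$. So in case b), Assumption~\ref{a:equi} and \eqref{e:proj} give $\Pi F=O(\alpha^{-1})$.

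\emph{Step 2: almost invariance.} Put $\Lambda=\max\|Df\|>1$. Given a smooth $F$, Jackson's theorem provides $V$ of degree at most $\alpha/(2\Lambda)$ with $\|F-V\|_\infty\le C\alpha^{-4}\|F\|_{C^4}$. Case a) applies to $V\circ f$, so feasibility gives
\[
\nu_\alpha(V)=\nu_\alpha(V\circ f)+O(\alpha^{-\infty})\|V\|_\infty .
\]
This proves \eqref{e:almost}. In particular, $\nu$ is invariant.

\emph{Step 3: choosing a wave packet.} Suppose that $\nu$ has zero entropy and that $\|Df(z_0)\|>\kappa$ at some $z_0\in\supp\nu$. Let $z_0,z_1,\dots$ be the finitely many preimages of $f(z_0)$. Choose $\xi$ with $|\xi|_1<1$ and $|Df(z_0)^\top\xi|_1>\kappa$. After a slight rescaling of $\xi$, we have $|Df(z_j)^\top\xi|_1\ne\kappa$ for every $j$.

Take a small ball $O$ about $f(z_0)$, and let $O_j$ be the component of $f^{-1}(O)$ containing $z_j$. If $O$ is small enough, all these strict inequalities persist on $O_j\times\Xi$ for some compact neighbourhood $\Xi$ of $\xi$.

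Choose a compact set $\Gamma\subset O_0$ with $w:=\nu(\Gamma)>0$, contained in a set of full measure on which $f$ is injective. For $j\ne0$, the compact sets $f^{-1}(f(\Gamma))\cap O_j$ are then $\nu$-null. We can thus choose a smooth $\chi:\T^d\to[0,1]$, supported in $O$ and equal to $1$ on $f(\Gamma)$, such that the functions $\chi_j=(\chi\circ f)\mathbf 1_{O_j}$ satisfy
\[
\sum_{j\ne0}\nu(\chi_j)<w/2 .
\]
By invariance, $\nu(\chi)\ge w$.

Apply Theorem~\ref{t:rigid} with $k_\alpha$ an integer vector nearest to $\alpha\xi$ and with a small $\eta<w/2$. Then $W=a_\alpha e^{ik_\alpha\cdot x}$ has its frequencies in $\alpha\Xi$, and
\begin{equation}\label{e:large}
\liminf|\nu_\alpha(\chi W)|\ge\nu(\chi)-\eta>w/2 .
\end{equation}

\emph{Step 4: the contradiction.} By Lemma~\ref{l:phase} for the identity map and $\beta=\alpha$, the function $\chi W$ is within $O(\alpha^{-\infty})$ of $\Pol_\alpha$. Feasibility and \eqref{e:proj} give
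\[
\nu_\alpha(\chi W)=\sum_j\nu_\alpha\big(\Pi[\chi_j\,(W\circ f)]\big)+o(1).
\]
By Step 1, the terms falling under case b) tend to zero, and they include the term $j=0$. Each term falling under case a) has modulus at most $\nu_\alpha(\chi_j)+o(1)$. Hence $\limsup|\nu_\alpha(\chi W)|<w/2$, contradicting \eqref{e:large}.
\end{proof}

\subsection{Typical trajectories}

Suppose now that $f$ preserves a probability measure $\mu$ with a smooth positive density. This is automatic for expanding maps. Periodic points are then dense, and correlations of Lipschitz functions decay exponentially \cite{Bo,Ba}. If $x_0\sim\mu$, the empirical measure of its orbit therefore satisfies
\begin{equation}\label{e:var}
\E|\mu_n(F)-\mu(F)|^2\le C\|F\|_{C^1}^2/n .
\end{equation}

\begin{lemma}\label{l:typical}
For almost every $x_0$, all large $\beta$ and all $n\ge\beta^{8d+9}$, we have $T\le4\beta^{3d+4}$ with $A=\T^d$, and
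\[
|\mu_n(F)-\mu(F)|\le\beta^{-2d-2}\|F\|_{C^{d+1}}\qquad\text{for all smooth }F.
\]
\end{lemma}

\begin{proof}
Summing \eqref{e:var} over Fourier modes gives $\E\|\mu_n-\mu\|^2_{H^{-d-1}}\le C/n$. By the Chebyshev inequality and the Borel--Cantelli lemma, this norm is eventually at most $1/j$ when $n=j^4$. Between consecutive fourth powers, $\mu_n$ changes by $O(1/j)$ in total variation. So the norm is almost surely $O(n^{-1/4})$, which gives the displayed estimate.

A block is a sweep if it meets the supports of $O(\beta^d)$ suitable bump functions, each with $C^1$ norm $O(\beta)$ and integral at least $c\beta^{-d}$. By \eqref{e:var}, a block of length $L=\beta^{3d+4}$ fails to do so with probability $O(\beta^{3d+2}/L)=O(\beta^{-2})$. Apply the maximal ergodic inequality to $f^L$. Outside a set of measure $O(\beta^{-2})$, at least half of the first $j$ blocks are sweeps, for every $j$. Then $T\le4L$ for all $n\ge L$, and the Borel--Cantelli lemma completes the proof.
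\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Let $f$ be an analytic expanding map of $\T^d$, or an analytic Anosov diffeomorphism of $\T^d$ with a smooth positive invariant density. Put
\[
\Lambda=\max_{\T^d}\|Df\|,\qquad\Lambda_0=\inf_{\text{periodic orbits }\Gamma}\ \max_\Gamma\|Df\|,
\]
so that $1<\Lambda_0\le\Lambda$. For almost every trajectory, the following hold whenever $\alpha\to\infty$, $\beta\ge\alpha$, $\beta/\alpha\to\kappa\in[1,\infty]$ and $n\ge\beta^{8d+9}$.
\begin{enumerate}
\item[a)] If $\kappa>\Lambda$, then $\hU\to g^*$ and $|\hU-U_\alpha|=O(e^{-c\beta})$ for every continuous $g$.
\item[b)] If $\kappa<\Lambda$, then $\limsup\hU<g^*$ for some trigonometric polynomial $g$ depending only on $f$ and $\kappa$.
\item[c)] If $\kappa<\Lambda_0$, then $\limsup\hU<g^*$ for all $g$ in an open dense subset of $C^1(\T^d)$.
\item[d)] If $d=1$ and $\kappa<\min|f'|$, then $\limsup\hU<g^*$ for every analytic $g$ whose average is not the same for all invariant measures.
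\end{enumerate}
\end{theorem}

\begin{proof}
The inequality $\Lambda_0>1$ follows from the uniform exponential growth of $\|Df^j\|$. Part a) follows from Lemma~\ref{l:typical} and Theorem~\ref{t:conv}. For finite $\kappa$, Lemma~\ref{l:typical} also gives Assumption~\ref{a:equi}. It remains to check the condition on maximizing measures in Theorem~\ref{t:missed}.

For b), choose a periodic orbit $\Gamma$ meeting the open set $\{\|Df\|>\kappa\}$, and take
\[
g(x)=-\prod_{z\in\Gamma}\ \sum_{j=1}^d\big(1-\cos(x_j-z_j)\big).
\]
This function vanishes on $\Gamma$ and is negative elsewhere, so its only maximizing measure is carried by $\Gamma$.

For c), we use the theorem of Huang, Lian, Ma, Xu and Zhang \cite[Theorem~2.1]{HLMXZ}, which extends that of Contreras \cite{Co}. For expanding maps and Anosov diffeomorphisms, it gives an open dense set of $C^1$ observables whose maximizing measure is unique and periodic.

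For d), we use the main theorem of Gao and Shen \cite{GS}. For an analytic expanding circle map, an analytic observable is either cohomologous to a constant or has only maximizing measures of zero entropy.
\end{proof}

\section{Examples}\label{s:ex}

The examples are on intervals and use ordinary polynomials. By Remark~\ref{r:sos}, $\hU$ is then exactly the value of the semidefinite program. We identify $[0,1]$ with $[-1,1]$ affinely.

\subsection{The sine map}

Let $f(x)=\sin\pi x$ on $[0,1]$, and write $x=\sin^2(\theta/2)$. Define $\Phi$ by $\Phi(0)=0$ and
\[
\Phi'(\theta)=\pi\sqrt{x(1-x)\,(1+1/\sin\pi x)} .
\]
This derivative is positive, analytic, even and $\pi$-periodic. Differentiation shows that $\sin^2(\Phi/2)=f(x)$ for $0<\theta<\pi/2$, hence for all $\theta$, and that $\Phi(\pi/2)=\pi$. So $\Phi$ is an odd circle map of degree $2$ that projects to $f$.

For $x\le\frac12$ and $u=1-2x$, we have
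\[
\frac{1-u^2}{1+u^2}=\cos(2\arctan u)\le\sin\pi x\le\pi x .
\]
These inequalities give $\sqrt\pi\le\Phi'\le\pi/\sqrt2$, with equality at $x=0$ and $x=\frac12$, respectively.

\begin{corollary}
For almost every trajectory of the sine map, let $\alpha\to\infty$, $\beta\ge\alpha$, $\beta/\alpha\to\kappa$ and $n\ge\beta^{17}$.
\begin{enumerate}
\item[a)] If $\kappa>\pi/\sqrt2$, then $\hU\to g^*$ for every polynomial $g$.
\item[b)] If $\kappa<\pi/\sqrt2$, then $\limsup\hU<g^*$ for some polynomial $g$.
\item[c)] If $\kappa<\sqrt\pi$, then $\limsup\hU<g^*$ for every polynomial whose average is not the same for all invariant measures.
\end{enumerate}
\end{corollary}

\begin{proof}
Lift the trajectory to an orbit $\theta_i$ of $\Phi$ satisfying Lemma~\ref{l:typical}. Its sweeps are also sweeps on the interval, so Theorem~\ref{t:conv} gives a).

For the other parts, use the $2n$ points $\pm\theta_i$ as data on the circle. They satisfy Assumption~\ref{a:equi} because the invariant density of $\Phi$ is even. The corresponding operator $\hK$ preserves parity, and on even functions it agrees with the operator on the interval. Feasible measures on the interval therefore lift to even feasible measures on the circle. The two systems have the same $g^*$, so it suffices to apply Theorem~\ref{t:missed} on the circle.

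For b), take $g=-\prod_z(x-z)^2$, where $z$ runs over the projection of a periodic orbit meeting $\{\Phi'>\kappa\}$. The maximizing measures are carried by this orbit and its reflection. For c), use \cite{GS} as before.
\end{proof}

\subsection{The stochastic logistic map}

Let $X_{t+1}=\lambda_tX_t(1-X_t)$ on $[0,1]$, with $\lambda_t$ uniform on $[0,4]$, and let $g(x)=x$. It was conjectured in \cite{BF} that the upper bounds for this system tend to $\frac14$.

Suppose that $X$ has the $\mathrm{Beta}(\frac12,\frac32)$ law. Its symmetrization about $\frac12$ is the arcsine law, so $4X(1-X)$ has the arcsine law too. Multiplying by an independent uniform variable on $[0,1]$ returns $\mathrm{Beta}(\frac12,\frac32)$. This law is therefore invariant (see \cite{ChL} for such identities), and its mean is $\frac14$.

Every invariant measure charging $(0,1)$ dominates a multiple of Lebesgue measure near $0$, while distinct ergodic measures are mutually singular. The only ergodic measures are thus this beta law and $\delta_0$. Hence $g^*=\frac14$.

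Now fix $\beta\ge2\alpha$, so that $\delta(S)=0$, and start in $(0,1)$. The beta law is equivalent to Lebesgue measure, so the ergodic theorem shows that $T$ stays bounded as $n\to\infty$. Theorem~\ref{t:gap} with $t=2\log n$ gives, almost surely,
\[
\hU=U_\alpha+O\big(\sqrt{(\log n)/n}\,\big).
\]
Since $U_\alpha\downarrow\frac14$ by \eqref{e:exact}, the conjecture holds.

\subsection{Independent snapshots}\label{ss:iid}

The use of a trajectory in Section~\ref{s:gap} is essential. Take $f(x)=x^2/(2\sqrt{1+x^2})$ on $[-1,1]$, and sample the $x_i$ independently from the arcsine law. As $n\to\infty$, the fit $\hK V$ tends almost surely to the degree-$\beta$ Chebyshev truncation of $V\circ f$.

For $V=x^2$, we have $V\circ f=\frac14\big(x^2-1+(1+x^2)^{-1}\big)$. With $x=\cos\theta$,
\[
\frac1{1+x^2}=\frac1{\sqrt2}\Big(1+2\sum_{k\ge1}(-1)^k(3-2\sqrt2)^k\cos2k\theta\Big).
\]
Every term is positive at $x=0$. For $\beta\ge2$, the discarded tail $r_\beta$ is thus even and satisfies $r_\beta(0)>0$. It tends to zero exponentially in $C^2$. For all large $\beta$, the limiting Lie derivative satisfies
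\[
\hL V=f^2-x^2-r_\beta\le-\tfrac78x^2-r_\beta\le-r_\beta(0)<0 .
\]
Strict negativity persists for large finite $n$. Scaling $V$ now gives $\hU=-\infty$ for every $g$ and every $2\le\alpha\le\beta$, however large $\beta/\alpha$ is.

\section{Conclusion}\label{s:end}

Sampling along one trajectory bounds the size of the auxiliary function, and so turns errors in the Lie derivative into errors in the bound. For the hyperbolic maps of Theorem~\ref{t:main}, correctness is then decided by comparing $\beta/\alpha$ with the Lipschitz constant. Since that constant can be arbitrarily large, no bounded ratio works for all such maps, whereas $\beta/\alpha\to\infty$ always does.

Several cases remain open. We have not treated the critical ratio $\kappa=\Lambda$, and we have not optimized the trajectory length $\beta^{8d+9}$. Our proof of failure needs a smooth sampling density, and it does not quantify the deficit $g^*-\hU$. When the data lie on an attractor smaller than $S$, Theorem~\ref{t:conv} gives only validity of the bound, under a hypothesis on the sweep time. Finally, it would be useful to know whether similar thresholds govern generator EDMD, and sum-of-squares certificates of minimal degree in dimension $d\ge2$.

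\end{document}
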